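# Sharp oscillation bounds for distributed exact penalty dynamics with different local constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how often the distributed exact penalty algorithm of Liu, Liang and Hong can reverse its course. Suppose that the costs are $\alpha$-strongly convex, the initial distance is at most $R$, and the initial speed is at most $L\ge\alpha R$. Then every unit-norm linear output makes $\mathcal O(\min\{(\ell R/\varepsilon)^{2/3},(R/\varepsilon)^2\})$ oscillations of size $\varepsilon$, where $\ell=1+\ln(L/(\alpha R))$. The constant is absolute, and the second bound needs only convexity. For $\varepsilon\le R/108$, this order is attained on every connected graph with at least two agents, with admissible penalty gains and decision dimension at most $1+\ell$. In the plane, a nonincreasing sequence can occur as oscillation sizes of one strongly convex instance exactly when its $2/3$ powers are summable. Finally, $n$ planar agents on a path, with quadratic costs, a common box and at most two private affine constraints each, can make $2^{n-3}$ oscillations, which is within a factor $\mathcal O(n^{7/3})$ of the upper bound at their size.**

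## I. Introduction

Exact penalties allow a network to solve an optimization problem without dual variables. Sign-based consensus penalties were studied in [2], [3]. Liu, Liang and Hong [1] also penalized the different local constraints, so that the network follows the subgradient flow of one convex function. For $\alpha$-strongly convex costs, their algorithm reduces an initial distance $R$ to $\varepsilon$ within time $\alpha^{-1}\ln(R/\varepsilon)$.

Elapsed time is only one measure of the cost of a discontinuous algorithm. A state that keeps reversing direction must be reported repeatedly to anyone who follows it, and it is expensive to integrate piece by piece, as recently done for linear and quadratic programs in [4]. Since [1] aims to save computation and communication, we ask whether its logarithmic bound on time can be strengthened to a similar bound on the number of oscillations.

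Existing results give partial information. Convex gradient curves have finite length, with a constant that depends on the dimension [5], [6], and dimension-free length bounds hold under further assumptions [7]. These yield $\mathcal O(1/\varepsilon)$ oscillations of size $\varepsilon$. The closest work is the regularity theory of Savaré [8], which gives time regularity of order $3/2$ for evolution inequalities, together with the related error estimates in [9]. That regularity points to the exponent $2/3$ on a bounded time interval. On the negative side, exponentially complicated optimization paths are known when the decision dimension grows [10], [11]. To our knowledge, neither the worst-case oscillation count over the whole trajectory nor the possible oscillation sizes have been determined.

In this paper, we settle both questions up to absolute constants. Our contributions are the following.

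1) We bound the number of oscillations independently of the graph and the dimension, and we construct matching examples for all $L\ge\alpha R$ and $\varepsilon\le R/108$. The dimension of these examples may grow with $L/(\alpha R)$. The worst case changes from a $2/3$ power law to a quadratic law at $\ell=(R/\varepsilon)^2$.
2) For strongly convex costs, we prove that the $2/3$ powers of the oscillation sizes are summable. Conversely, every nonincreasing sequence with this property occurs in a planar instance, whose constraints need not be polyhedral.
3) We show that different local constraints produce nearly the worst case from very little data. In contrast to [10], [11], the decision dimension is two. A path of $\mathcal O(\ln(1/\varepsilon))$ agents with at most six affine constraints each attains the exponent $2/3$ up to logarithmic factors.

Section II recalls the facts used about subgradient flows, and Section III states the problem. Section IV proves the bounds and gives the constructions. Section V works out two examples, and Section VI concludes.

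## II. Preliminaries

We write $|\cdot|$ and $\|\cdot\|$ for the $l_1$-norm and the $l_2$-norm. Vector inequalities are componentwise. Intervals are *nonoverlapping* if their interiors are disjoint.

The following standard result is used throughout.

*Lemma 2.1 ([12, Chapter III]):* Let $h:\mathbb R^d\to\mathbb R$ be convex. For each initial value, the inclusion $\dot{\mathbf x}\in-\partial h(\mathbf x)$ has a unique solution on $[0,\infty)$, and this solution is Lipschitz. Its right derivative $v(t)$ exists for every $t\ge0$, and $-v(t)$ is the least-norm element of $\partial h(\mathbf x(t))$. The function $U(t)=\|v(t)\|^2$ is nonincreasing, and

$$h(\mathbf x(s))-h(\mathbf x(t))=\int_s^tU(u)\,du,\qquad 0\le s\le t. \tag{1}$$

## III. Problem Formulation

Let $n\ge2$ agents communicate over an undirected graph $\mathcal G=\{\mathcal V,\mathcal E\}$ in order to solve

$$\min_{x\in\mathbb R^m}F(x)\triangleq\sum_{i\in\mathcal V}f_i(x),\qquad\text{s.t. } g_i(x)\le\mathbf 0,\ i\in\mathcal V. \tag{2}$$

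Let $S_i=\{x\mid g_i(x)\le\mathbf 0\}$. We adopt the assumptions of [1].

*Assumption 1:* All $f_i$ and all components $g_{ik}$ of $g_i$ are convex.

*Assumption 2:* These functions are Lipschitz on $\cup_iS_i$.

*Assumption 3:* $\mathcal G$ is connected.

*Assumption 4:* $\cap_iS_i$ is bounded and contains a Slater point $\bar x$, that is, $\hat g\triangleq\max_{i,k}g_{ik}(\bar x)<0$.

*Assumption 5:* Every $f_i$ is $\alpha$-strongly convex.

With $\mathcal M_i=f_i+K_1\sum_k\max(0,g_{ik})$ and $\mathbf x=col(x_1,\dots,x_n)$, the algorithm of [1] is

$$\dot{\mathbf x}\in-\partial h(\mathbf x),\qquad h(\mathbf x)=\sum_{i\in\mathcal V}\mathcal M_i(x_i)+K_2\sum_{\{i,j\}\in\mathcal E}|x_i-x_j|. \tag{3}$$

We call the gains *admissible* if

$$K_1>\frac{F(\bar x)-\tilde q}{-\hat g},\qquad K_2>n\xi. \tag{4}$$

Here $\tilde q$ is a value of the Lagrangian dual function, and all our examples use $\tilde q=\min F$. The number $\xi$ is a common Lipschitz constant of the $\mathcal M_i$ on an open convex set containing $\cup_iS_i$. For admissible gains, the minimizers of $h$ are the consensus copies of the solutions to (2) [1, Theorem 4.1].

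*Remark 1:* Each edge is counted once in (3) and twice in the penalty function of [1], which explains $n\xi$ in place of $n\xi/2$. Our $\xi$ is also taken over a larger set than in [1]. Hence gains satisfying (4) satisfy the rule of [1].

An *output* is a function $\phi(t)=\langle\mathbf c,\mathbf x(t)\rangle$ with $\|\mathbf c\|=1$, such as one coordinate of one agent. An interval $[s,t]$ is an *oscillation of size* $\varepsilon$ if

$$\phi(u)\ge\max\{\phi(s),\phi(t)\}+\varepsilon\quad\text{for some }u\in(s,t).$$

Let $N_\varepsilon$ be the largest number of nonoverlapping oscillations of size $\varepsilon$ in $[0,\infty)$.

Fix a minimizer $\mathbf x^*$ of $h$ and a positive number $R\ge\|\mathbf x(0)-\mathbf x^*\|$. Under Assumption 5, also fix $L\ge\max\{\|v(0)\|,\alpha R\}$ and put

$$\ell=1+\ln\frac{L}{\alpha R},\qquad \Phi(r)=\min\{(\ell r)^{2/3},\,r^2\}.$$

Strong convexity gives $\|\mathbf x(0)-\mathbf x^*\|\le\|v(0)\|/\alpha$. Thus, if only a speed bound $L$ is known, one may take $R=L/\alpha$ and $\ell=1$.

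Multiplying all costs and both gains by one positive number only rescales time and preserves (4). We therefore take $\alpha=1$ in the proofs.

## IV. Main Results

We first prove the upper bounds, then construct matching instances, and finally treat affine constraints and communication.

### A. Upper Bounds

Under Assumption 5 with $\alpha=1$, let $t_0=R/L\le1$ and define

$$\omega(t)=t_0+2(e^{t/2}-1).$$

For $s\ge0$, let $s'$ be the time with $\omega(s')=2\omega(s)$. For $t\ge s$, put $\bar t=\min\{t,s'\}$ and

$$\Delta(s,t)=\int_s^{\bar t}\|v(u)-v(s)\|\,du+\int_{\bar t}^t\|v(u)\|\,du.$$

This quantity bounds the error of a prediction that moves with velocity $v(s)$ until time $s'$ and then stops.

*Lemma 4.1:* Under Assumptions 1–5 with $\alpha=1$, every family of nonoverlapping intervals $[s_k,t_k]$, $k\ge1$, satisfies
$$\sum_k\Delta(s_k,t_k)^{2/3}\le6(\ell R)^{2/3}.$$

*Proof:* We begin with two global estimates. Let $V=\frac12\|\mathbf x-\mathbf x^*\|^2$ and $W=h(\mathbf x)-h(\mathbf x^*)$. Strong convexity gives $\dot V\le-W-V$, so $\int_0^\infty e^tW\,dt\le R^2/2$. By (1), $W(t)\ge\int_t^\infty U$. Hence

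$$\int_0^\infty(e^t-1)U\,dt\le\frac{R^2}2,\qquad\int_0^\infty U\,dt\le W(0)\le LR.$$

Since $\omega\dot\omega=t_0+2(e^t-1)-(2-t_0)(e^{t/2}-1)$, it follows that

$$\int_0^\infty\omega\dot\omega\,U\,dt\le2R^2. \tag{5}$$

Also, $\dot\omega=\kappa+\omega/2$ with $\kappa=1-t_0/2\ge1/2$. Substituting $\omega$ for $t$ yields

$$\int_0^\infty\frac{dt}{\omega}=\frac1\kappa\ln\frac2{t_0}\le2\ell. \tag{6}$$

Next, convexity and (1) give $\int_s^t\langle v(s),v(u)\rangle\,du\ge\int_s^tU$. Expanding the square, we obtain

$$\int_s^t\|v(u)-v(s)\|^2du\le\int_s^t\big(U(s)-U(u)\big)du\le(t-s)\big(U(s)-U(t)\big). \tag{7}$$

For an interval $[s,t]$, set

$$\Lambda=\int_s^t\frac{du}\omega,\qquad A=\omega(s)^2\big(U(s)-U(t)\big),\qquad B=\int_s^t\omega\dot\omega\,U\,du.$$

We have $\bar t-s\le2\omega(s)\Lambda$. By (7) on $[s,\bar t]$ and the Cauchy–Schwarz inequality, the first term of $\Delta$ is at most $2\Lambda\sqrt A$.

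The second term vanishes unless $t>s'$. In that case, since $\dot\omega\le2\dot\omega(s)$ on $[s,s']$,

$$\Lambda\ge\int_s^{s'}\frac{du}{\omega}\ge\frac{\ln2}{2\dot\omega(s)}\ge\frac1{3\dot\omega(s)}.$$

Thus $\int_s^tdu/(\omega\dot\omega)\le\Lambda/\dot\omega(s)\le3\Lambda^2$. By Cauchy–Schwarz again, the second term is at most $\Lambda\sqrt{3B}$. In both cases,

$$\Delta(s,t)^2\le\Lambda^2(8A+6B). \tag{8}$$

We now sum over the intervals. Monotonicity of $U$ gives $\sum_{k:\,s_k\ge u}(U(s_k)-U(t_k))\le U(u)$. Writing $\omega(s_k)^2=t_0^2+\int_0^{s_k}2\omega\dot\omega$ and using (5), we get

$$\sum_kA_k\le t_0^2U(0)+2\int_0^\infty\omega\dot\omega\,U\le5R^2.$$

Moreover, $\sum_kB_k\le2R^2$ and $\sum_k\Lambda_k\le2\ell$ by (5) and (6). Hölder's inequality and (8) give

$$\sum_k\Delta(s_k,t_k)^{2/3}\le(2\ell)^{2/3}(52R^2)^{1/3}\le6(\ell R)^{2/3}.\qquad\blacksquare$$

*Theorem 4.1:* Consider (3) with admissible gains and any output $\phi$.

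(i) Under Assumptions 1–4, at most $8(R/\varepsilon)^2$ nonoverlapping intervals $[s,t]$ satisfy $|\phi(t)-\phi(s)|\ge\varepsilon$. In particular, $N_\varepsilon\le4(R/\varepsilon)^2$.

(ii) Under Assumptions 1–5, nonoverlapping oscillations of sizes $\varepsilon_1,\varepsilon_2,\dots$ satisfy
$$\sum_k\varepsilon_k^{2/3}\le6(\ell R)^{2/3}.$$
Together with (i), this gives $N_\varepsilon\le6\,\Phi(R/\varepsilon)$.

*Proof:* (i) For almost every $u\le t$,

$$\frac{d}{du}\|\mathbf x(u)-\mathbf x(t)\|^2\le2\big(h(\mathbf x(t))-h(\mathbf x(u))\big)\le0. \tag{9}$$

The same holds with $\mathbf x^*$ in place of $\mathbf x(t)$, so $\|\mathbf x(t)-\mathbf x(0)\|\le2R$.

Take $Q$ intervals $[s_i,t_i]$ as in the statement, in increasing order. Put $d_i=\mathbf x(t_i)-\mathbf x(s_i)$ and

$$G_i(\mathbf z)=\|\mathbf x(s_i)-\mathbf z\|^2-\|\mathbf x(t_i)-\mathbf z\|^2.$$

Then $G_i(\mathbf x(t_k))-G_i(\mathbf x(s_k))=2\langle d_i,d_k\rangle$. For $i<k$, both values of $G_i$ are nonnegative by (9). Also, $G_k(\mathbf x(t_k))=\|d_k\|^2$. Therefore

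$$\|d_k\|^2+2\sum_{i<k}|\langle d_i,d_k\rangle|\le\sum_{i\le k}G_i(\mathbf x(t_k))+\sum_{i<k}G_i(\mathbf x(s_k)).$$

By (9), the two sums on the right are at most $\|\mathbf x(0)-\mathbf x(t_k)\|^2$ and $\|\mathbf x(0)-\mathbf x(s_k)\|^2$. Their total is thus at most $8R^2$. Choose signs $\chi_i$ with $\chi_i\langle\mathbf c,d_i\rangle\ge\varepsilon$. Summing over $k$ gives

$$(Q\varepsilon)^2\le\Big\|\sum_i\chi_id_i\Big\|^2\le8QR^2.$$

Each oscillation contains two such intervals, which proves (i).

(ii) Let $[s,t]$ be an oscillation of size $\varepsilon$, and define

$$\pi_s(u)=\phi(s)+(\min\{u,s'\}-s)\langle\mathbf c,v(s)\rangle. \tag{10}$$

The variation of $\phi-\pi_s$ on $[s,t]$ is at most $\Delta(s,t)$. If $\pi_s$ is nonincreasing, then $\phi-\pi_s$ rises by at least $\varepsilon$ between $s$ and the peak. If $\pi_s$ is nondecreasing, then $\phi-\pi_s$ falls by at least $\varepsilon$ between the peak and $t$. Hence $\varepsilon\le\Delta(s,t)$, and Lemma 4.1 applies. ■

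*Remark 2:* Inequality (7) is a continuous-time relative of the estimates in [8], [9], and (9) is the self-contraction property used in [5], [6]. Neither is claimed as new. Quadratic fluctuation bounds are classical for linear ergodic averages [13], where they hold in norm. For subgradient flows in Hilbert space, no such norm bound is possible, because convergence in norm can fail [14]. Part (i) shows that the quadratic bound survives for each output.

### B. Matching Lower Bounds

We prescribe a curve and then build a local constraint that makes the network follow it. Recovering a convex function from supporting planes along a curve is a known idea; see [15].

Let $0<T\le1/2$. Partition $[0,T)$ into a finite or infinite sequence of consecutive pieces $I_i=[\sigma_{i-1},\sigma_i)$, and add a last piece $I_*=[T,1)$. Let $Z=(y,z):[0,1)\to\mathbb R\times\mathbb R^{m-1}$ be Lipschitz, with $Z=0$ on $I_*$. Suppose that its right derivative $\nu=(b,a)$ equals a constant $\nu_i=(b_i,a_i)$ on each piece. We impose three conditions.

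- **(H1)** $a_1\ge a_2\ge\cdots\ge\mathbf 0$ and $\inf_{i\ne*}|a_i|>0$.
- **(H2)** If $b_i\ne0$ and $I_k$ is later than $I_i$, possibly with $k=*$, then $|b_k|\le|b_i|$ and $\langle a_i-a_k,a_i\rangle\ge4b_i^2$.
- **(H3)** For $i\ne*$ and $\sigma\in[\sigma_i,T]$,
$$\int_{\sigma_i}^\sigma\big(\langle a_i-a,a\rangle-3b^2\big)\ge2|b_i|\,|y(\sigma)-y(\sigma_i)|.$$

*Lemma 4.2:* Let (H1)–(H3) hold, and let $\mathcal G$ be connected. There is an instance satisfying Assumptions 1–5, with $f_i(x)=\frac12\|x\|^2$, admissible gains and $\mathbf x^*=\mathbf 0$, for which

$$x_i(t)=n^{-1/2}Z(1-e^{-t}),\qquad i\in\mathcal V,$$

solves (3). Its initial distance is $\|Z(0)\|$, its initial speed is $\|\nu_1\|$, and $y(1-e^{-t})$ is an output.

*Proof:* The conditions are invariant under positive scaling of $Z$, so it suffices to realize $x_i(t)=Z(1-e^{-t})$.

The vector $w(\sigma)=(1-\sigma)\nu(\sigma)+Z(\sigma)$ equals a constant $w_i$ on each piece, and $w_*=0$. For $s\in I_i$ and $s<\sigma\le T$,

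$$w_i-w(\sigma)=(1-\sigma)(\nu_i-\nu(\sigma))+\int_s^\sigma(\nu_i-\nu).$$

Let $I_k$ be later than $I_i$. By this identity and (H1), the last $m-1$ components of $w_i-w_k$ are at least $(a_i-a_k)/2$. If $b_i\ne0$, its first component has absolute value at most $2|b_i|$. Thus (H2) gives

$$\langle w_i-w_k,\nu_i\rangle\ge\tfrac12\langle a_i-a_k,a_i\rangle-2b_i^2\ge0. \tag{11}$$

For $b_i=0$, (11) follows from (H1) alone.

Define $E(\sigma)=\int_\sigma^1\langle w,\nu\rangle$ and the affine functions

$$\psi_i(x)=E(s)-\langle w_i,x-Z(s)\rangle,\qquad s\in I_i.$$

They do not depend on the choice of $s$, and $\psi_*=0$. We claim that $D_i(\sigma)\triangleq E(\sigma)-\psi_i(Z(\sigma))\ge0$ for all $i$ and $\sigma$.

We have $D_i=0$ on $I_i$ and $D_i'=\langle w_i-w,\nu\rangle$. Before $I_i$, this derivative is nonpositive by (11), so the claim holds there. For $i\ne*$ and $\sigma\in[\sigma_i,T]$, put $Y=y(\sigma)-y(\sigma_i)$. The first coordinate contributes to $D_i(\sigma)$ the amount

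$$(1-\sigma_i)b_iY-\frac{Y^2}2-\int_{\sigma_i}^\sigma(1-u)b^2\,du\ \ge\ -|b_i||Y|-\frac32\int_{\sigma_i}^\sigma b^2,$$

where we used $Y^2\le\int_{\sigma_i}^\sigma b^2$. The other coordinates contribute at least $\frac12\int_{\sigma_i}^\sigma\langle a_i-a,a\rangle$. Hence $D_i(\sigma)\ge0$ by (H3). Since $D_i$ is constant on $I_*$, the claim follows.

Let $g=\sup_{i\ne*}\psi_i$ and $P=\max(0,g)$. The $w_i$ are bounded and $\psi_i(0)\le E(T)=0$, so $g$ is finite, convex and Lipschitz. For $\sigma\in I_i$, the claim gives $P(Z(\sigma))=\psi_i(Z(\sigma))$, and hence $-w_i\in\partial P(Z(\sigma))$. Therefore $X(t)=Z(1-e^{-t})$ satisfies

$$\dot X=-X+w\in-X-\partial P(X).$$

Give every agent the constraint $\|x\|-R_0\le0$, where $R_0>\sup\|Z\|$. Give agent 1 the additional constraint $ng(x)\le0$, and set $K_1=1$. At $\bar x=\eta\,col(0,1,\dots,1)$ with $\eta>0$,

$$g(\bar x)\le-\frac\eta2\inf_{i\ne*}|a_i|,\qquad F(\bar x)-\min F=\frac{n(m-1)}2\eta^2.$$

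For small $\eta$, this is a Slater point and $K_1=1$ satisfies (4). All $S_i$ are bounded, so Assumptions 1–5 hold. Choose any $K_2>n\xi$. Inside the ball, $nP=\mathcal M_1-\mathcal M_2$, which gives $n\|w\|\le2\xi<K_2$.

Root a spanning tree at agent 1. Let the edge above a subtree of $j$ agents exert the force $jw$ on the child and $-jw$ on the parent. Let the other edges exert no force. These are valid subgradient selections at consensus, since $j\|w\|<K_2$. The net edge force is $-(n-1)w$ on agent 1 and $w$ on every other agent. The private penalty adds $nw$ at agent 1. Every agent thus has velocity $-X+w$, as required. The trajectory ends at rest at the origin, so $\mathbf x^*=\mathbf 0$. ■

The next theorem shows that both branches of $\Phi$ are attained.

*Theorem 4.2:* Let $\mathcal G$ be connected, $\alpha>0$, $L\ge\alpha R$ and $0<\varepsilon\le R/108$. There is an instance on $\mathcal G$ with $m\le1+\ell$ that satisfies Assumptions 1–5 and has admissible gains, together with a trajectory of initial distance at most $R$ and initial speed at most $L$, such that some output has

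$$N_\varepsilon\ge\frac14\,\Phi\Big(\frac R{108\,\varepsilon}\Big).$$

*Proof:* Put $r=R/(108\varepsilon)\ge1$ and

$$J=\lfloor\min\{\ell,r^2\}\rfloor,\qquad M=\lfloor(r/\sqrt J)^{2/3}\rfloor,\qquad Q=2M+1,\qquad m=J+1.$$

Then $J,M\ge1$ and $3\le Q\le3M$. We use $J$ consecutive blocks. Block $j$ consists of $Q$ pieces of length $\tau_j=2^{j-J-2}/Q$, so $T<1/2$. Let $\delta_j=\varepsilon/\tau_j$ and $A_j=\sqrt{5Q}\,\delta_j$.

On the first $2M$ pieces of block $j$, let $b$ alternate between $\delta_j$ and $-\delta_j$, starting with $\delta_j$. On the last piece, let $b=0$. Thus $y$ moves from $0$ to $\varepsilon$ and back $JM$ times. Let the $j$th component of $a$ be $2A_j$ before block $j$, $(2-\mu/Q)A_j$ on its $\mu$th piece, and zero after it.

Condition (H1) is immediate. If $I_k$ lies in block $j$ and $I_i$ is any earlier piece, the $j$th component alone gives

$$\langle a_i-a_k,a_k\rangle\ge A_j^2/Q=5\delta_j^2. \tag{12}$$

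The integrand in (H3) is therefore at least $2\delta_j^2$ on block $j$. This proves (H3) when $b_i=0$.

Suppose that $b_i\ne0$ and that $I_i$ lies in block $j$. Then $I_{i+1}$ lies in the same block. For every later piece $I_k$, we have $|b_k|\le\delta_j$ and

$$\langle a_i-a_k,a_i\rangle\ge\langle a_i-a_{i+1},a_{i+1}\rangle\ge5b_i^2,$$

which proves (H2). The integral in (H3) is at least

$$2\delta_j^2\min\{\sigma-\sigma_i,\tau_j\}=2\delta_j\min\{\delta_j(\sigma-\sigma_i),\varepsilon\}\ge2\delta_j|y(\sigma)-y(\sigma_i)|.$$

Hence Lemma 4.2 applies.

It remains to check the initial data. We have $y(0)=0$, and block $j$ ends before $2Q\tau_j$. Thus $|z_j(0)|\le4A_jQ\tau_j\le47M^{3/2}\varepsilon$, and

$$\|Z(0)\|\le47\sqrt J\,M^{3/2}\varepsilon\le R.$$

Also, $\|\nu_1\|^2\le\delta_1^2+4\sum_jA_j^2\le27Q\delta_1^2$, with $\delta_1=2^{J+1}Q\varepsilon$. It follows that

$$\|\nu_1\|\le108\cdot2^{J-1}M^{3/2}\varepsilon\le2^{J-1}R\le e^{\ell-1}R=L.$$

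Finally, $JM\ge\frac12(Jr)^{2/3}\ge\frac14\Phi(r)$. ■

*Remark 3:* Taking $L$ large shows that Theorem 4.1(i) is also sharp. The dimension must grow in that regime, since the length bounds of [5], [6] give $N_\varepsilon=\mathcal O(R/\varepsilon)$ for fixed $nm$. The output in Theorem 4.2 is $\sqrt n$ times the first coordinate of any agent. For two agents, a single coordinate therefore attains the same order.

Summability is also the only restriction on a nonincreasing sequence of sizes, even in the plane.

*Theorem 4.3:* Let $\mathcal G$ be connected and $\alpha,L>0$. Let $\varepsilon_1\ge\varepsilon_2\ge\cdots>0$ be a finite or infinite sequence, and put $\Theta=\sum_k\varepsilon_k^{2/3}$. Consider instances satisfying Assumptions 1–5, with admissible gains and initial speed at most $L$.

(i) If some output has nonoverlapping oscillations of these sizes, then $\Theta\le6(L/\alpha)^{2/3}$.

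(ii) If $\Theta\le\frac19(L/\alpha)^{2/3}$, then some such instance with $m=2$ has an output that moves monotonically between the successive values $0,\varepsilon_1,0,\varepsilon_2,0,\dots$

*Proof:* Part (i) is Theorem 4.1(ii) with $R=L/\alpha$.

For (ii), first suppose that $\Theta=1$. Give the pieces $I_{2k-1}$ and $I_{2k}$ the length $\varepsilon_k^{2/3}/4$, so that $T=1/2$. Set

$$b_{2k-1}=-b_{2k}=4\varepsilon_k^{1/3},\qquad a_i=10+\frac12\sum_{j\ge i}b_j^2.$$

Then $y$ takes the required values. Since $\sum_jb_j^2=32$, we have $10\le a_i\le26$, and (H1) holds. For $i<k$ with $k\ne*$,

$$(a_i-a_k)a_i\ge(a_i-a_k)a_k\ge5b_i^2\ge3b_k^2+2|b_i||b_k|.$$

Together with $a_i^2\ge5b_i^2$, this proves (H2), and integration proves (H3). Moreover, $\|\nu_1\|\le\sqrt{26^2+4^2}<27$.

For general $\Theta$, apply this construction to the sizes $\varepsilon_k/\Theta^{3/2}$ and multiply the curve by $\Theta^{3/2}$. Its initial speed is then at most $27\Theta^{3/2}\le L$, and Lemma 4.2 gives the instance. ■

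### C. Affine Local Constraints on a Path

In the preceding instances, one agent holds a complicated constraint. We now show that the network can assemble this complexity from simple ones. Each agent copies one coordinate of its predecessor, folds it along a V-shaped constraint boundary, and passes the result on through its other coordinate. Repeated folding is borrowed from the sawtooth constructions for neural networks [16], [17]. The task here is to sustain it under the forces in (3) at nearly the largest possible amplitude.

*Theorem 4.4:* There is an absolute constant $C$ with the following property. For every $n\ge4$, there is an instance on the path of $n$ agents, with $m=2$, that satisfies Assumptions 1–5 and has admissible gains. Every cost is quadratic with identity Hessian. Every agent has a common box and at most two private affine constraints. Some trajectory has initial speed at most $L=Cn^3$, and the negative of one coordinate of one agent has

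$$N_\varepsilon\ge2^{n-3}\qquad\text{for }\ \varepsilon=2^{-3n/2}/\sqrt n.$$

For these parameters, the upper bound $6(L/\varepsilon)^{2/3}$ is $\mathcal O(n^{7/3}2^n)$.

*Proof:* Let $k=n-2$ and number the agents $0,\dots,k+1$. Put $\gamma_0=A_0=1$ and $p_0=-4$. For $1\le j\le k$, put

$$\gamma_j=\frac{2^{-j/2}}{4\sqrt k},\qquad\theta_j=\frac{\gamma_j}{\gamma_{j-1}},\qquad A_j=2^{-j}\gamma_j,\qquad p_j=16(k-j+1)\gamma_j.$$

Then $\theta_j\le1/\sqrt2$ and $p_j\le3\sqrt k$. Let $e_j=(1,0)$ for odd $j$ and $e_j=(0,1)$ for even $j$. Define $o_1=0$ and $o_{j+1}=o_j+3e_j$.

*The instance.* For agent $j\in\{1,\dots,k\}$, write $x=o_j+ue_j+we_{j+1}$. Its cost and private constraints are

$$f_j=\tfrac12(u^2+w^2)+p_{j-1}u,\qquad\pm\theta_ju-w-A_j\le0.$$

Add the term $p_kw$ to $f_k$. The two end agents have the cost $\frac12\|x\|^2$. Every agent also has the four constraints $\pm\langle e_i,x\rangle-13k\le0$, $i=1,2$.

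The coordinates of $o_1,\dots,o_k$ lie in $[0,2k]$, so $\bar x=(12k,12k)$ has $\hat g\le-k$. The function $F$ has Hessian $nI$ and a minimizer of norm $\mathcal O(k)$, so $F(\bar x)-\min F=\mathcal O(k^3)$. Thus (4) allows $K_1=\mathcal O(k^2)$. On $(-14k,14k)^2$ we then have $\xi=\mathcal O(k^2)$, which allows $K_2=\mathcal O(k^3)$. Choose such gains with $K_1,K_2\ge6\sqrt k$.

*The trajectory.* For $\tau\in[-1,1]$, define

$$y_0=\tau,\qquad y_j=\theta_j|y_{j-1}|-A_j.$$

Since $\theta_jA_{j-1}=2A_j$, induction shows that $y_j$ has $2^j$ linear pieces of slopes $\pm\gamma_j$, each running between $-A_j$ and $A_j$. For $j\ge1$, it starts at $A_j$. We shall find an increasing $\tau(t)$ for which

$$x_j=o_j+y_{j-1}e_j+y_je_{j+1}\quad(1\le j\le k),\qquad x_{k+1}=-x_0=d(t)(1,1) \tag{13}$$

solves (3). Here $d$ is defined by $\dot d=-d-K_1-K_2$ and $d(1)=14k$.

For $t\le1$, the inner agents lie strictly inside the box, and both coordinates of each end agent lie outside it. The end agents therefore satisfy their equations. Each end edge exerts the force $K_2(1,1)$ on its lower-numbered agent and the opposite force on the other.

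For $1\le j<k$,
$$x_{j+1}-x_j=(3+y_{j+1}-y_{j-1})e_j$$
is a positive multiple of $e_j$. This edge may thus exert $K_2(1,1)-\rho_je_{j+1}$ on agent $j$, and the opposite force on agent $j+1$, for any $\rho_j\in[0,2K_2]$. The terms $K_2(1,1)$ cancel at every inner agent.

Away from the breakpoints of $y_k$, let $s_j=\operatorname{sign}y_{j-1}$. The private constraint of agent $j$ with sign $s_j$ is active and may carry any multiplier $\lambda_j\in[0,K_1]$. With $\eta_j=\dot y_j+y_j$, the two equations of agent $j$ become

$$\lambda_j=\rho_j+\eta_j,\qquad\rho_{j-1}=p_{j-1}+s_j\theta_j\lambda_j+\eta_{j-1}. \tag{14}$$

Here $\rho_0=0$, and $\rho_k=p_k$ represents the extra term in $f_k$.

*The multipliers.* Fix $\tau$ and a trial speed $\dot\tau=\beta\in[1,7]$, so that $|\eta_j|\le8\gamma_j$. Solve (14) downward from $j=k$. We claim that

$$|\rho_j-p_j|\le p_j-8\gamma_j,\qquad0\le\lambda_j\le2p_j,\qquad1\le j\le k.$$

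The first inequality holds for $j=k$, and it implies the second for the same $j$. For $j\ge2$, we have $2\theta_jp_j=p_{j-1}-16\gamma_{j-1}$. Hence the second inequality for $j$ implies the first for $j-1$. This proves the claim, and all multipliers lie in their allowed ranges.

The only remaining equation is $\rho_0=0$, which reads

$$\beta=4-\tau-s_1\theta_1\lambda_1. \tag{15}$$

Since $0\le\theta_1\lambda_1\le2\gamma_1p_1=1$, the right-hand side lies in $[2,6]$. On each linear piece of $y_k$, it is affine in $(\tau,\beta)$. An affine map of $[1,7]$ into $[2,6]$ is a contraction. Thus (15) has a unique solution $\beta(\tau)\in[2,6]$, which is affine on each piece.

The solution to $\dot\tau=\beta(\tau)$ with $\tau(0)=-1$ reaches $1$ by time $1$. By Lemma 2.1, (13) is the trajectory of (3) until then. Its initial speed is $\mathcal O(k+K_1+K_2)=\mathcal O(k^3)$. During this motion, $-y_k$ makes $2^{k-1}=2^{n-3}$ oscillations of size

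$$2A_k=\frac{2^{-3k/2}}{2\sqrt k}\ge\frac{2^{-3n/2}}{\sqrt n}.\qquad\blacksquare$$

### D. A Consequence for Communication

Suppose that an output of (3) is reported to a receiver, with a first message at time zero. The receiver's estimate must stay within $\varepsilon$ of the output and be monotone between consecutive messages. Zero-order and first-order holds are of this type.

*Corollary 4.1:* Under Assumptions 1–5 with admissible gains and known $\alpha,R,L$, a causal scheme reports any output with at most $1+8\Phi(R/\varepsilon)$ messages, each containing at most two real numbers. If $\varepsilon\le R/324$, then for some instance with $m\le1+\ell$, some trajectory and some output, every such reporting scheme needs at least $\frac14\Phi(R/(324\varepsilon))$ messages.

*Proof:* Send a new message whenever the error reaches $\varepsilon$. With a zero-order hold, Theorem 4.1(i) allows at most $8(R/\varepsilon)^2$ messages after the first. With the predictor (10), consecutive message times $s,t$ satisfy $\Delta(s,t)\ge\varepsilon$. Lemma 4.1 then allows at most $6(\ell R/\varepsilon)^{2/3}$ such messages. Use the scheme with the smaller bound.

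Conversely, an estimate with error at most $\varepsilon$ cannot be monotone on an oscillation $[s,t]$ of size $3\varepsilon$. A message must therefore arrive in $(s,t]$. Now apply Theorem 4.2 with $3\varepsilon$. ■

*Remark 4:* The corollary concerns reporting the trajectory of (3). It makes no claim about feeding the estimates back into the dynamics, or about other algorithms for (2).

## V. Illustrative Examples

The following two examples are evaluated from the constructions, without simulation.

*Example 1:* Take $\varepsilon_k=c_0k^{-3/2}(\ln(k+1))^{-3}$ with $c_0>0$. The $2/3$ powers are summable, so Theorem 4.3 gives one planar two-agent instance with $N_{\varepsilon_k}\ge k$ for every $k$. For some $c>0$ and all small $\varepsilon$, this fixed instance has

$$N_\varepsilon\ge\frac{c\,\varepsilon^{-2/3}}{\ln^2(1/\varepsilon)}.$$

Its velocity has jumps of order $\varepsilon_k^{1/3}$, whose sum diverges. The velocity thus has infinite total variation on a bounded time interval, although the exponential estimate of [1, Theorem 4.5] holds throughout.

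*Example 2:* Take $n=30$ in Theorem 4.4, the network size used in the second example of [1]. There are 56 private affine constraints and one common box in the plane. Within one unit of time, one coordinate makes $2^{27}$ oscillations of size $2^{-42}/(2\sqrt{28})\approx2\times10^{-14}$. They are far too small to see in a convergence plot, but an exact piece-by-piece integration must process at least $2^{28}$ pieces.

## VI. Conclusion

For strongly convex costs, unrestricted decision dimension and $\varepsilon\le R/108$, the worst-case number of oscillations of the distributed exact penalty algorithm has been shown to have the order $\min\{(\ell R/\varepsilon)^{2/3},(R/\varepsilon)^2\}$. The logarithmic bound on convergence time therefore does not extend to oscillations, or to the messages needed to report the trajectory with monotone predictors. The exponent $2/3$ is already attained in the plane, and it is attained up to logarithmic factors by a short path of agents with affine constraints. Whether the factor $n^{7/3}$ in that construction can be removed remains open.

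## References

[1] S. Liu, S. Liang, and Y. Hong, "Distributed nonsmooth optimization with different local constraints via exact penalty," in *62nd IEEE Conference on Decision and Control*, 2023.

[2] J. Zhang, K. You, and T. Başar, "Distributed discrete-time optimization in multi-agent networks using only sign of relative state," arXiv:1709.08360.

[3] W. Li, X. Zeng, S. Liang, and Y. Hong, "Exponentially convergent algorithm design for constrained distributed optimization via nonsmooth approach," *IEEE Transactions on Automatic Control*, vol. 67, no. 2, pp. 934–940, 2022.

[4] G. P. Langlois, A. Onwunta, and J. Darbon, "Continuous-time analysis and algorithms for linear and convex quadratic programs via exactly solvable differential inclusions," arXiv:2610.30300, 2026.

[5] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata*, vol. 38, 1991.

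[6] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *Journal of Geometric Analysis*, vol. 25, 2015.

[7] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *Journal of Machine Learning Research*, vol. 22, 2021.

[8] G. Savaré, "Weak solutions and maximal regularity for abstract evolution inequalities," *Advances in Mathematical Sciences and Applications*, vol. 6, 1996.

[9] R. H. Nochetto, G. Savaré, and C. Verdi, "A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations," *Communications on Pure and Applied Mathematics*, vol. 53, 2000.

[10] T. L. Morin, N. Prabhu, and Z. Zhang, "Complexity of the gravitational method for linear programming," *Journal of Optimization Theory and Applications*, vol. 108, 2001.

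[11] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *International Conference on Machine Learning*, 2012.

[12] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[13] R. L. Jones, I. V. Ostrovskii, and J. M. Rosenblatt, "Square functions in ergodic theory," *Ergodic Theory and Dynamical Systems*, vol. 16, 1996.

[14] J.-B. Baillon, "Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$," *Journal of Functional Analysis*, vol. 28, 1978.

[15] E. Durand-Cartagena and A. Lemenant, "Self-contracted curves are gradient flows of convex functions," *Proceedings of the American Mathematical Society*, vol. 147, 2019.

[16] M. Telgarsky, "Benefits of depth in neural networks," in *Conference on Learning Theory*, 2016.

[17] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.
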